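# Gaussians Minimize the Worst-Case Norm of Point Cloud Extension Operators

Claude

*Autonomous unpublished manuscript*

### Abstract

*Point Convolutional Neural Networks extend a function from a point cloud to the ambient space by placing a basis function at each point and dividing by the local density. This paper asks how much the extension can amplify its input, and which basis function amplifies least.*

*Both questions have exact answers. For the Gaussian on $\mathbb R^d$, the supremum of the operator norm over all point clouds is $(4/3)^{d/2}$. No nonnegative basis function vanishing at infinity does better, and only Gaussians do as well. The worst sampling distribution is also Gaussian.*

*For point clouds on a smooth closed surface, the worst value of the extended constant function at a point of Gauss curvature $K$ is $\frac43(1-\sigma^2K/9)+O(\sigma^3)$, where $\sigma$ is the bandwidth. Requiring the samples to be arbitrarily dense does not change this value.*

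## 1 Introduction

A convolution on point clouds has to work on inputs whose size and density are not known in advance. The Point Convolutional Neural Networks (PCNN) of Atzmon, Maron and Lipman [3] handle this with an *extension operator*. For a cloud $X=(x_i)_{i=1}^I$ and values $f_i$, their practical choice is

$$\mathcal E_X[f](x)=\sum_i f_i\,\frac{\Phi(x-x_i)}{D_i},\qquad D_i=\sum_{i'}\Phi(x_{i'}-x_i).\tag{1}$$

The denominators do not depend on $x$, so for a Gaussian $\Phi$ the function (1) can be convolved in closed form. The cost is that (1) is not a weighted average of the $f_i$. Although $\mathcal E_X[\mathbf 1]$ is meant to imitate the indicator function of a shape, it can exceed one.

We ask two questions: (i) How large can $\mathcal E_X[\mathbf 1]$ be on an arbitrary cloud? (ii) Would another basis function do better than the Gaussian, which was chosen for unrelated reasons? The supremum of $\mathcal E_X[\mathbf 1]$ is the norm $\|\mathcal E_X\|$ of (1) between sup-norm spaces, also called its Lebesgue constant. Our main result is

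$$\boxed{\ \min_\Phi\ \sup_{X\subset\mathbb R^d}\|\mathcal E_X\|=\Big(\frac43\Big)^{d/2},\ \text{attained only by Gaussians.}\ }\tag{2}$$

The competing basis functions need not be radial, even, continuous, integrable or positive definite.

Our approach replaces the supremum over clouds with the maximization of a quadratic energy over measures. For the Gaussian this problem has a closed-form solution. For a general $\Phi$ we sample the cloud from the reflection of $\Phi$, and the resulting energy is the trilinear form in Young's convolution inequality. The sharp constant in that inequality matches the Gaussian value exactly.

The same energy gives a sharp bound for PCNN convolution layers. It also shows that, for clouds on a submanifold and small bandwidth, the intrinsic dimension replaces $d$ in (2), with an explicit curvature correction.

## 2 Previous Work

**Density-normalized convolution.** Theorem 2 of [3] proves that the extension converges on dense samples of a surface when the points are weighted by their Voronoi areas. The weights in (1) are justified there as an approximation to these areas. Inverse density weights are also used in later point networks [10, 17], and (1) is the interpolant of smoothed particle hydrodynamics [13].

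**Kernel regression.** For even $\Phi$, the restriction of (1) to $X$ is the transpose of the Nadaraya–Watson smoother. A bound on $\mathcal E_X[\mathbf 1]$ is therefore an $L^1$ bound on that smoother, of the kind used to prove universal consistency [15, 9]. The covering lemma of Devroye and Krzyżak [8] gives a finite bound, independent of the data, for a class of kernels that includes the Gaussian. A related Gaussian estimate appears in [18, Section 4.1]. Covering arguments do not identify the best constant. To our knowledge, neither its value for the Gaussian nor the optimal kernel was known.

**Ball averages.** For the indicator function of a ball, Aldaz [1] identified the best constant with a strict kissing number. Arias-de-Reyna, Ball and Villa [2] applied the sharp Young inequality to distances between random points of a symmetric convex body, which yields kissing configurations of size about $(4/3)^{d/2}$. Our lower bound carries their idea from indicator functions to general basis functions. In this larger class the bound is attained.

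**Diversity.** The sum $\sum_i1/D_i$ is Willerton's *spread* [16]. For the exponential kernel and the volume measure of a manifold, he relates it to total scalar curvature. Leinster and Meckes [11] showed that maximizing such sums over all distributions amounts to minimizing a quadratic form, generalizing Motzkin and Straus [14]. Lemma 1(b) below is a weighted version of this fact, and Lemma 1(c) is Selberg's inequality [5]. We include their short proofs. Our contributions are Theorems 1–3.

## 3 Method

**Notations.** A *basis function* is a bounded Borel function $\Phi:\mathbb R^d\to[0,\infty)$ such that $\Phi(0)>0$, $0<\int\Phi\le\infty$, and $\Phi(x)\to0$ as $|x|\to\infty$. A point cloud is a finite sequence of points. Repetitions are allowed; for continuous $\Phi$ they can be removed by a small perturbation. All measures are finite Borel measures, and are positive unless called signed. We write $B_R$ for the ball of radius $R$ about the origin, $\mathcal N$ for a normal law, and

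$$G_\sigma(x)=e^{-|x|^2/(2\sigma^2)},\qquad \lambda_d=(4/3)^{d/2}.$$

**Goal.** We want to compute, and then minimize,

$$\Lambda(\Phi)=\sup_X\|\mathcal E_X\|=\sup_X\sup_x\mathcal E_X[\mathbf 1](x).$$

It is useful to allow a general numerator. For a Borel set $S\subset\mathbb R^d$ and a bounded Borel function $h\ge0$, let

$$W_S(h)=\sup_{X\subset S}\sum_i\frac{h(x_i)}{D_i}.$$

This functional is monotone, homogeneous and subadditive in $h$, and it depends only on $h|_S$. We write $W=W_{\mathbb R^d}$. By translation invariance, $\Lambda(\Phi)=W(\Phi(-\,\cdot))$.

### Energy formulation

For signed measures define

$$\langle\mu,\nu\rangle=\iint\Phi(y-z)\,d\mu(y)\,d\nu(z),\qquad J_h(\mu)=2\int\sqrt h\,d\mu-\langle\mu,\mu\rangle.$$

We call $\Phi$ *positive definite* if it is even and $\langle\mu,\mu\rangle\ge0$ for every signed $\mu$. The functions $G_\sigma$ and $e^{-|x|}$ have positive Fourier transforms, so they have this property, with strict inequality for $\mu\neq0$.

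**Lemma 1.**

*(a) Let $\mu$ be a measure on $S$ of mass $m>0$, and let $x_1,\dots,x_I$ be independent samples from $\mu/m$. Then*

$$\mathbb E\sum_i\frac{h(x_i)}{D_i}\ge J_h(\mu)-\frac{m^2\Phi(0)}I.$$

*In particular, $W_S(h)\ge J_h(\mu)$.*

*(b) If $\Phi$ is even, then $W_S(h)=\sup_\mu J_h(\mu)$, the supremum being over measures on $S$.*

*(c) If $\Phi$ is positive definite and $\rho$ is a signed measure on $\mathbb R^d$, then $W((\Phi*\rho)^2)\le\langle\rho,\rho\rangle$.*

*Proof.* For (a), sum the inequalities $h(x_i)/D_i\ge2t\sqrt{h(x_i)}-t^2D_i$ with $t=m/I$, and use

$$\mathbb E\sum_iD_i=I\Phi(0)+I(I-1)\langle\mu,\mu\rangle/m^2.$$

Now let $\Phi$ be even. Given a cloud and a real function $\phi$, put $a_i=\phi(x_i)/D_i$ and $\alpha=\sum_ia_i\delta_{x_i}$. Since $\Phi\ge0$ and $2a_ia_{i'}\le a_i^2+a_{i'}^2$,

$$\langle\alpha,\alpha\rangle\le\sum_iD_ia_i^2=\sum_i\frac{\phi(x_i)^2}{D_i}=\int\phi\,d\alpha.$$

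Hence

$$\sum_i\frac{\phi(x_i)^2}{D_i}\le2\int\phi\,d\alpha-\langle\alpha,\alpha\rangle.$$

For $\phi=\sqrt h$ the right side is $J_h(\alpha)$, which together with (a) proves (b). For $\phi=\Phi*\rho$ it is $\langle\rho,\rho\rangle-\langle\rho-\alpha,\rho-\alpha\rangle$, which proves (c). ∎

### Choice of measure

The bounds (a) and (c) meet when one measure can be used in both. For positive definite $\Phi$,

$$\sqrt h=\Phi*\rho\ \text{ with }\rho\ge0\quad\Longrightarrow\quad W(h)=\langle\rho,\rho\rangle=\int\sqrt h\,d\rho.\tag{3}$$

The square root of a Gaussian is a wider Gaussian, so (3) applies. The calculation is in Appendix A.1.

**Lemma 2.** *If $\Phi=G_\sigma$ and $\tau\ge1$, then*

$$W(G_{\tau\sigma})=\Big(\frac{4\tau^4}{4\tau^2-1}\Big)^{d/2}.$$

### Dense samples

The value $W_S(h)$ does not change if all clouds are required to contain a given finite set $Y\subset S$. Indeed, for the cloud consisting of $Y$ and $M$ copies of $X$, the sum is at least

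$$\sum_i\frac{Mh(x_i)}{MD_i+|Y|\sup\Phi}\ \xrightarrow{M\to\infty}\ \sum_i\frac{h(x_i)}{D_i}.\tag{4}$$

So we may require the cloud to contain a given evaluation point of $S$, or to be a $\delta$-net of a compact $S$.

## 4 Properties

### 4.1 Stability

For $\Phi=G_\sigma$, the extension of the constant function makes sense for any nonzero measure $\nu$:

$$\mathcal E_\nu[\mathbf 1](x)=\int\frac{G_\sigma(x-y)}{(G_\sigma*\nu)(y)}\,d\nu(y).$$

Point clouds correspond to $\nu=\sum_i\delta_{x_i}$. The following theorem is proved in Appendix A.1.

**Theorem 1.** *Let $\Phi=G_\sigma$. For every nonzero measure $\nu$ on $\mathbb R^d$ and every $x$,*

$$\mathcal E_\nu[\mathbf 1](x)\le\lambda_d,$$

*with equality if and only if $\nu$ is a multiple of $\mathcal N(x,\sigma^2\mathrm{Id})$. If $X$ consists of $I$ independent samples from this law, then*

$$\mathbb E\,\mathcal E_X[\mathbf 1](x)\ge\lambda_d-2^d/I.$$

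*In particular, $\Lambda(G_\sigma)=\lambda_d$.*

By transposition, $\lambda_d$ is the best distribution-free bound on the $L^1(\nu)$ norm of the Gaussian Nadaraya–Watson smoother. By (4), it is also the supremum of the column sums of row-normalized Gaussian kernel matrices of points in $\mathbb R^d$.

A PCNN layer $O_X$ extends its input by (1), convolves the result with

$$\kappa_{jm}=\sum_lk_{ljm}G_\sigma(\cdot-y_l),$$

and samples on $X$. Here $j$ and $m$ index the input and output channels.

**Corollary 1.** *For every cloud $X\subset\mathbb R^d$,*

$$\|O_X[f]\|_\infty\le\Big(\frac87\Big)^{d/2}(2\pi\sigma^2)^{d/2}\Big(\max_m\sum_{l,j}|k_{ljm}|\Big)\|f\|_\infty,$$

*and the constant is best possible.*

*Proof.* We have $G_\sigma*G_\sigma=(\pi\sigma^2)^{d/2}G_{\sqrt2\sigma}$. By Lemma 2, $W$ equals $(16/7)^{d/2}$ on every translate of $G_{\sqrt2\sigma}$. The bound follows from the triangle inequality. For sharpness, take one nonzero weight and $f=\mathbf 1$, and use (4) to put the evaluation point in the cloud. ∎

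For nonnegative weights, the bound is $(8/7)^{d/2}$ times the norm of the volumetric convolution. In $\mathbb R^3$ this factor is about $1.22$.

### 4.2 Optimality

**Overview.** We show that every basis function has clouds at least as bad as the worst clouds for the Gaussian. For nonnegative, nonzero $f_1,f_2,f_3\in L^{3/2}(\mathbb R^d)$, put

$$T(f_1,f_2,f_3)=\frac{\iint f_1(\xi)f_2(\eta)f_3(-\xi-\eta)\,d\xi\,d\eta}{\|f_1\|_{3/2}\|f_2\|_{3/2}\|f_3\|_{3/2}}.$$

Below, a *Gaussian function* is $ce^{-Q(x-a)}$, with $c>0$ and $Q$ a positive definite quadratic form. We use three published facts.

1. *Sharp Young inequality* [4, 6]: $T\le(3/4)^{d/2}=\lambda_d^{-1}$.
2. *Equality* [6, 12]: if $T=\lambda_d^{-1}$, then the $f_j$ agree almost everywhere with Gaussian functions whose centers satisfy $a_1+a_2+a_3=0$.
3. *Near equality* [7]: for each $\epsilon>0$ there is $\delta=\delta(d,\epsilon)>0$ such that, if $T\ge\lambda_d^{-1}-\delta$, then each $f_j$ is within $\epsilon\|f_j\|_{3/2}$ of a Gaussian function in $L^{3/2}$.

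We also need the following lemma, proved in Appendix A.2.

**Lemma 3.** *If $\Phi$ is a basis function with $\int\Phi=\infty$, then $\Lambda(\Phi)=\infty$.*

**Theorem 2.** *Every basis function on $\mathbb R^d$ satisfies $\Lambda(\Phi)\ge\lambda_d$. Equality holds for Gaussian functions centered at the origin, and any basis function attaining equality agrees with one of these almost everywhere.*

*Moreover, for each $\epsilon>0$ there is $\delta=\delta(d,\epsilon)>0$ such that, if $\Lambda(\Phi)\le\lambda_d+\delta$, then $\Phi$ is within $\epsilon\|\Phi\|_{3/2}$ of a Gaussian function in $L^{3/2}$.*

*Proof.* By Lemma 3 we may assume that $\Phi$ is integrable. It is also bounded, so $Z=\int\Phi^{3/2}$ is finite and positive. Let $h=\Phi(-\,\cdot)$ and

$$d\mu=\frac{\lambda_d}Z\,h(y)\,dy.$$

Then $\int\sqrt h\,d\mu=\lambda_d$. Substituting $\xi=-y$, $\eta=z$ and using $\|\Phi\|_{3/2}^3=Z^2$ gives

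$$\langle\mu,\mu\rangle=\frac{\lambda_d^2}{Z^2}\iint\Phi(-y)\Phi(-z)\Phi(y-z)\,dy\,dz=\lambda_d^2\,T(\Phi,h,\Phi).$$

By Lemma 1(a),

$$\Lambda(\Phi)\ge J_h(\mu)=\lambda_d+\lambda_d^2\big(\lambda_d^{-1}-T(\Phi,h,\Phi)\big).$$

Fact 1 now gives the lower bound, and Fact 3 gives the last assertion.

If $\Lambda(\Phi)=\lambda_d$, then Fact 2 shows that $\Phi$ agrees almost everywhere with a Gaussian function, with some center $a$. The three centers are $a,-a,a$ and they sum to zero, so $a=0$.

Conversely, $\Lambda$ is unchanged by positive scalar multiples and invertible linear changes of variables. Theorem 1 therefore gives equality for all centered Gaussian functions. ∎

### 4.3 Surfaces

**Overview.** Clouds in geometry processing usually lie on a surface. Let $S\subset\mathbb R^d$ be a compact smooth embedded submanifold without boundary, of dimension $1\le n<d$. For $\Phi=G_\sigma$, define

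$$\Lambda_\sigma(S,x)=\sup_{X\subset S}\mathcal E_X[\mathbf 1](x).$$

Let $A_p$ be the second fundamental form at $p$, with values in the normal space, and let $|A_p|$ be its Hilbert–Schmidt norm. By the Gauss equation, the scalar curvature is $\mathrm{Scal}(p)=|\operatorname{tr}A_p|^2-|A_p|^2$.

We bound $\Lambda_\sigma$ from below by lifting the extremal measure of Theorem 1 from the tangent space to $S$. We bound it from above by applying Lemma 1(c) to a corrected measure on the osculating paraboloid. Appendix A.3 shows that the two bounds agree to second order.

**Theorem 3.** *As $\sigma\to0$, uniformly over $p\in S$ and over normal vectors $t$ at $p$ of bounded length,*

$$\Lambda_\sigma(S,p+\sigma^2t)=\lambda_n\Big(1+\frac{\sigma^2}{18}|A_p|^2-\frac{\sigma^2}2\Big|t-\frac13\operatorname{tr}A_p\Big|^2\Big)+O(\sigma^3).\tag{5}$$

*Furthermore,*

$$\Lambda_\sigma(S,p)=\lambda_n\Big(1-\frac{\sigma^2}{18}\mathrm{Scal}(p)\Big)+O(\sigma^3),\tag{6}$$

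$$\sup_{X\subset S}\|\mathcal E_X\|=\lambda_n\Big(1+\frac{\sigma^2}{18}\max_{p\in S}|A_p|^2\Big)+O(\sigma^3).\tag{7}$$

The correction in (6) is intrinsic, although (1) uses ambient distances. For surfaces, $\mathrm{Scal}=2K$, which gives the formula in the abstract.

By (4), the theorem is unchanged if only $\delta$-nets are allowed. With Voronoi weights, $\mathcal E_X[\mathbf 1]$ tends to $1$ on a surface as $\delta\to0$ and then $\sigma\to0$ [3]. With the weights in (1), its worst value in the same limit is exactly $4/3$.

The Gaussian remains optimal in this setting. Let $\Phi(x)=\varphi(|x|/\sigma)$ be a continuous radial basis function. Every finite cloud in $T_pS$ is a limit of clouds in $(S-p)/\sigma$ as $\sigma\to0$. Theorem 2, applied on $T_pS$, therefore gives

$$\liminf_{\sigma\to0}\ \sup_{X\subset S}\mathcal E_X[\mathbf 1](p)>\lambda_n$$

unless $\varphi$ is Gaussian.

### 4.4 Revisiting voxel grids

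Suppose that $\Phi(x-y)$ in (1) is replaced with the indicator that $x$ and $y$ lie in the same cell of a fixed grid. Then $\mathcal E_X[\mathbf 1]$ is the occupancy function used by volumetric networks, and the norm is $1$ in every dimension. This operator commutes only with translations that preserve the grid. For extensions of the form (1), Theorem 2 shows that full translation invariance costs a factor of at least $(4/3)^{d/2}$.

## 5 Examples

Table 1 compares some standard basis functions in $\mathbb R^3$. The values do not depend on the bandwidth.

| Basis function | $\Phi(x)$ | $\Lambda(\Phi)$ | Source |
|---|---|---|---|
| Gaussian | $e^{-\lvert x\rvert^2/2}$ | $8/(3\sqrt3)\approx1.5396$ | Theorem 1 |
| Exponential | $e^{-\lvert x\rvert}$ | $29/16=1.8125$ | below |
| Ball indicator | $\mathbf 1_{\{\lvert x\rvert\le1\}}$ | $12$ | Aldaz [1] |
| Inverse quadratic | $(1+\lvert x\rvert^2)^{-1}$ | $\infty$ | Lemma 3 |
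| Inverse multiquadric | $(1+\lvert x\rvert^2)^{-1/2}$ | $\infty$ | Lemma 3 |

*Table 1: Worst-case norm of the extension operator in $\mathbb R^3$.*

**The exponential.** In $\mathbb R^3$, the Fourier transforms of $e^{-a|x|}$ and $e^{-a|x|}/(4\pi|x|)$ are $8\pi a/(a^2+|\xi|^2)^2$ and $1/(a^2+|\xi|^2)$. Thus $e^{-|\cdot|/2}=e^{-|\cdot|}*\rho$, where

$$\hat\rho(\xi)=\frac12\Big(1+\frac{3/4}{1/4+|\xi|^2}\Big)^2,\qquad \rho=\frac12\delta_0+\Big(\frac3{4|x|}+\frac9{32}\Big)\frac{e^{-|x|/2}}{4\pi}\,dx.$$

This measure is positive, so (3) gives $\Lambda=\frac12+\frac34+\frac9{16}=\frac{29}{16}$.

**A small cloud.** Few points are needed to come close to the Gaussian bound. Let $X$ be the eight points $(\pm a,\pm a,\pm a)$ with $a^2=\frac12\sigma^2\ln3$. Then

$$\mathcal E_X[\mathbf 1](0)=\Big(\frac{2\cdot3^{-1/4}}{1+1/3}\Big)^3=\frac{3^{9/4}}8\approx1.48.$$

## 6 Conclusions

The worst-case norm of the PCNN extension operator is $(4/3)^{d/2}$, and being optimal for this norm characterizes Gaussians. On submanifolds, at small bandwidth, the norm is governed by the intrinsic dimension. For unrestricted high-dimensional data, exponential growth cannot be avoided by changing the basis function in (1).

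These results concern the amplification of features on a fixed cloud. They do not bound the sensitivity to moving the points, or predict the accuracy of a trained network. We leave open the exact worst case for a prescribed number of points in $\mathbb R^3$.

## References

[1] J. M. Aldaz. A characterization of the uniform strong type (1,1) bounds for averaging operators. arXiv:1902.11080, 2019.

[2] J. Arias-de-Reyna, K. Ball, R. Villa. Concentration of the distances in finite dimensional normed spaces. *Mathematika* 45, 1998.

[3] M. Atzmon, H. Maron, Y. Lipman. Point convolutional neural networks by extension operators. arXiv:1803.10091, 2018.

[4] W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.* 102, 1975.

[5] E. Bombieri. A note on the large sieve. *Acta Arith.* 18, 1971.

[6] H. J. Brascamp, E. H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Adv. Math.* 20, 1976.

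[7] M. Christ. Near-extremizers of Young's inequality for Euclidean groups. *Rev. Mat. Iberoam.* 35, 2019.

[8] L. Devroye, A. Krzyżak. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *J. Statist. Plann. Inference* 23, 1989.

[9] L. Devroye, T. J. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* 8, 1980.

[10] P. Hermosilla, T. Ritschel, P.-P. Vázquez, À. Vinacua, T. Ropinski. Monte Carlo convolution for learning on non-uniformly sampled point clouds. *ACM Trans. Graph.* 37, 2018.

[11] T. Leinster, M. W. Meckes. Maximizing diversity in biology and beyond. *Entropy* 18, 2016.

[12] E. H. Lieb. Gaussian kernels have only Gaussian maximizers. *Invent. Math.* 102, 1990.

[13] J. J. Monaghan. Smoothed particle hydrodynamics. *Annu. Rev. Astron. Astrophys.* 30, 1992.

[14] T. S. Motzkin, E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 1965.

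[15] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.* 5, 1977.

[16] S. Willerton. Spread: a measure of the size of metric spaces. arXiv:1209.2300, 2012.

[17] W. Wu, Z. Qi, L. Fuxin. PointConv: deep convolutional networks on 3D point clouds. *CVPR*, 2019.

[18] Q. Zhang. Streaming algorithms for Gaussian kernel density statistics. arXiv:2609.09622, 2026.

## A Proofs

### A.1 The Gaussian constant

*Proof of Lemma 2.* By scaling, take $\sigma=1$. Let $s=2\tau^2-1$ and $\rho=(1+s)^{d/2}\mathcal N(0,s\,\mathrm{Id})$. Variances add under convolution, so

$$(G_1*\rho)(x)=e^{-|x|^2/(2(1+s))}=\sqrt{G_\tau(x)}.$$

By (3),

$$W(G_\tau)=(1+s)^{d/2}\Big(1+\frac s{1+s}\Big)^{-d/2}=\Big(\frac{4\tau^4}{4\tau^2-1}\Big)^{d/2}.\qquad∎$$

*Proof of Theorem 1.* Take $\sigma=1$ and $x=0$. Let $g=\sqrt{G_1}$ and $\rho=2^{d/2}\mathcal N(0,\mathrm{Id})$. By the preceding proof, $G_1*\rho=g$ and $\langle\rho,\rho\rangle=\lambda_d$. Since $\rho$ has mass $2^{d/2}$, Lemma 1(a) gives the assertion about random samples.

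Given $\nu$, the function $D=G_1*\nu$ is positive and continuous. Put $a=g/D$, $a_R=a\mathbf 1_{B_R}$ and $\alpha_R=a_R\nu$. Then

$$E_R:=\int_{B_R}\frac{G_1}D\,d\nu=\int a_R^2D\,d\nu=\langle\rho,\alpha_R\rangle.$$

Expanding both squares gives

$$\lambda_d-E_R=\langle\rho-\alpha_R,\rho-\alpha_R\rangle+\frac12\iint G_1(y-z)\big(a_R(y)-a_R(z)\big)^2d\nu(y)\,d\nu(z).\tag{8}$$

Both terms on the right are nonnegative, and $E_R$ increases to $\mathcal E_\nu[\mathbf 1](0)$. This proves the inequality.

If equality holds, both terms in (8) tend to zero. Fatou's lemma applied to the second shows that $a$ equals a constant $c>0$ $\nu$-almost everywhere. Hence $\alpha_R\to c\nu$ in total variation, and the first term gives $\langle\rho-c\nu,\rho-c\nu\rangle=0$. So $c\nu=\rho$.

Conversely, $\mathcal E_\nu[\mathbf 1]$ is unchanged when $\nu$ is multiplied by a constant, and $\mathcal E_\rho[\mathbf 1](0)=\int g\,d\rho=\lambda_d$. ∎

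### A.2 Non-integrable basis functions

*Proof of Lemma 3.* Let $h=\Phi(-\,\cdot)$, $v(R)=\int_{B_R}\Phi$ and $C_0=2^{d+1}$. We have $v(R)\to\infty$ and $v(R)=O(R^d)$. Hence there are arbitrarily large $R$ with $v(2R)\le C_0v(R)$, and we use only such radii. Define

$$d\mu_R=\frac{\sqrt h\,\mathbf 1_{B_R}}{C_0v(R)}\,dy.$$

Then $\int\sqrt h\,d\mu_R=1/C_0$. Convolution with $\Phi\mathbf 1_{B_{2R}}$ has norm at most $v(2R)$ on $L^2$, so

$$\langle\mu_R,\mu_R\rangle\le\frac{v(2R)}{C_0^2v(R)}\le\frac1{C_0}.$$

Thus $J_h(\mu_R)\ge1/C_0$.

For $z\in B_R$ and any $r>0$, splitting the integral at $|y|=r$ gives

$$\int\Phi(\pm(y-z))\,d\mu_R(y)\le\frac{(\sup\Phi)^{3/2}|B_r|}{C_0v(R)}+\sup_{|y|\ge r}\sqrt{\Phi(y)}.$$

Let $R\to\infty$ and then $r\to\infty$. It follows that $\langle\mu,\mu_R\rangle+\langle\mu_R,\mu\rangle\to0$ for every fixed compactly supported measure $\mu$. For some $R$, therefore,

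$$J_h(\mu+\mu_R)\ge J_h(\mu)+\frac1{2C_0}.$$

The measure $\mu+\mu_R$ is again compactly supported. Iterating shows that $J_h$ is unbounded, and Lemma 1(a) gives $\Lambda(\Phi)=\infty$. ∎

### A.3 The curvature expansion

*Proof of Theorem 3.* Fix $M$ and assume $|t|\le M$ and $\sigma\le1$. Constants $C$ may depend on $S$ and $M$, but not on $p$, $t$ or $\sigma$.

**Rescaling.** Let $S'=(S-p)/\sigma$, and write $y=(u,w)$ in tangent and normal coordinates at $p$. The basis function becomes $G_1$, and

$$\Lambda_\sigma(S,p+\sigma^2t)=W_{S'}(h),\qquad h(u,w)=e^{-|u|^2/2-|w-\sigma t|^2/2}.$$

Put $q(u)=\frac12A_p(u,u)$. Since $S$ is compact and embedded, there is $r>0$, independent of $p$, with the following properties. The set $S'$ contains a graph $\Gamma=\{(u,\psi(u)):|u|<r/\sigma\}$ with

$$|\psi(u)|\le|u|,\qquad|\psi(u)-\sigma q(u)|\le C\sigma^2|u|^3,\tag{9}$$

and every $y\in S'\setminus\Gamma$ satisfies $|y|\ge r/\sigma$.

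On the tangent space let $g(u)=e^{-|u|^2/4}$ and $\rho=2^{n/2}\mathcal N(0,\mathrm{Id})$. Let $(U,V)$ have the law

$$\lambda_n^{-1}e^{-|u-v|^2/2}\,d\rho(u)\,d\rho(v).$$

This is a centered Gaussian pair. Both marginals equal $\lambda_n^{-1}g\rho=\mathcal N(0,\frac23\mathrm{Id})$, and the cross-covariance is $\frac13\mathrm{Id}$. Given $U=u$, the law of $V$ is $\mathcal N(u/2,\frac12\mathrm{Id})$. Define

$$\beta(u)=\tfrac14|q(u)-t|^2,\qquad\gamma(u,v)=\tfrac12|q(u)-q(v)|^2,\qquad\theta=\mathbb E\gamma(U,V)-2\,\mathbb E\beta(U).$$

We will show that $W_{S'}(h)=\lambda_n(1+\sigma^2\theta)+O(\sigma^3)$.

Write $\tilde O(\sigma^3)$ for a term bounded by $\sigma^3$ times a fixed polynomial in the norms of its tangent variables. Each expansion below follows from (9) and the inequality $|e^{-a}-1+a|\le a^2/2$ for $a\ge0$. In particular, on $\Gamma$,

$$\sqrt h=g(u)\big(1-\sigma^2\beta(u)+\tilde O(\sigma^3)\big).\tag{10}$$

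**Lower bound.** Let $\mu$ be the image of $\rho|_{\{|u|<r/\sigma\}}$ under $u\mapsto(u,\psi(u))$. Between two points of $\Gamma$, the basis function equals

$$e^{-|u-v|^2/2}\big(1-\sigma^2\gamma(u,v)+\tilde O(\sigma^3)\big).$$

Gaussian tails beyond $r/\sigma$, even with polynomial weights, are $O(\sigma^3)$. Hence

$$\int\sqrt h\,d\mu=\lambda_n(1-\sigma^2\mathbb E\beta)+O(\sigma^3),\qquad\langle\mu,\mu\rangle=\lambda_n(1-\sigma^2\mathbb E\gamma)+O(\sigma^3).$$

Lemma 1(a) gives $W_{S'}(h)\ge\lambda_n(1+\sigma^2\theta)-C\sigma^3$.

**Upper bound.** Consider the operator $Pb(u)=\mathbb E[b(V)\mid U=u]$ on polynomials of degree at most four. It maps a monomial of degree $j$ to $2^{-j}$ times itself plus terms of lower degree, so it is invertible. Choose $b$ with

$$Pb(u)=\mathbb E[\gamma(u,V)\mid U=u]-\beta(u).$$

The coefficients of $b$ are uniformly bounded, and $\mathbb Eb(U)=\mathbb Eb(V)=\mathbb E\gamma-\mathbb E\beta$.

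Let $\rho'$ be the image of the signed measure $(1+\sigma^2b)\rho$ under $v\mapsto(v,\sigma q(v))$. On $\Gamma$,

$$\begin{aligned}(G_1*\rho')(u,\psi(u))&=g(u)\,\mathbb E\Big[e^{-|\psi(u)-\sigma q(V)|^2/2}\big(1+\sigma^2b(V)\big)\,\Big|\,U=u\Big]\\&=g(u)\big(1-\sigma^2\beta(u)+\tilde O(\sigma^3)\big).\end{aligned}$$

Comparison with (10) gives $|h-(G_1*\rho')^2|\le C\sigma^3e^{-|u|^2/4}$ on $\Gamma$, where also $|y|^2\le2|u|^2$. On $S'\setminus\Gamma$ we have $h(y)\le Ce^{-|y|^2/4}\le C\sigma^3e^{-|y|^2/8}$. Therefore

$$h\le(G_1*\rho')^2+C\sigma^3G_2\quad\text{on }S'.$$

By subadditivity, Lemma 1(c) and Lemma 2, we get $W_{S'}(h)\le\langle\rho',\rho'\rangle+C\sigma^3$. Finally,

$$\begin{aligned}\langle\rho',\rho'\rangle&=\lambda_n\,\mathbb E\Big[e^{-\sigma^2\gamma(U,V)}\big(1+\sigma^2b(U)\big)\big(1+\sigma^2b(V)\big)\Big]\\&=\lambda_n\big(1+\sigma^2(2\,\mathbb Eb-\mathbb E\gamma)\big)+O(\sigma^4)\\&=\lambda_n(1+\sigma^2\theta)+O(\sigma^4).\end{aligned}$$

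**The coefficient.** Let $\bar q=\mathbb Eq(U)=\frac13\operatorname{tr}A_p$. The formula for Gaussian fourth moments gives

$$\mathbb E|q(U)-\bar q|^2=\tfrac12\big(\tfrac23\big)^2|A_p|^2=\tfrac29|A_p|^2,$$

$$\mathbb E\,(q(U)-\bar q)\cdot(q(V)-\bar q)=\tfrac12\big(\tfrac13\big)^2|A_p|^2=\tfrac1{18}|A_p|^2.$$

So $\mathbb E\gamma=\frac16|A_p|^2$ and $2\,\mathbb E\beta=\frac19|A_p|^2+\frac12|t-\bar q|^2$, whence

$$\theta=\tfrac1{18}|A_p|^2-\tfrac12|t-\bar q|^2.$$

This proves (5). Setting $t=0$ and using the Gauss equation gives (6).

**The supremum over space.** Let $x\in\mathbb R^d$, and let $p$ be a nearest point of $S$. After rescaling about $p$, the point $x$ becomes $(0,s)$ with $|s|=\operatorname{dist}(x,S)/\sigma$. Thus $\Lambda_\sigma(S,x)=W_{S'}(h_s)$, where $h_s=G_1(\cdot-(0,s))$.

On $S'$ we have $h_s\le e^{-|s|^2/4}G_{\sqrt2}(\cdot-(0,s))$. By Lemma 2, there is $M_0=M_0(d)$ such that $W_{S'}(h_s)\le1$ whenever $|s|\ge M_0$.

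Now suppose $|s|\le M_0$. Every $y=(u,w)\in S'$ satisfies $|w|\le C\sigma|y|^2$, by (9) on $\Gamma$ and because $|y|\ge r/\sigma$ elsewhere. Since $e^{w\cdot s}\le1+|w||s|e^{M_0|y|}$,

$$h_s=e^{-|s|^2/2}e^{w\cdot s}h_0\le e^{-|s|^2/2}\big(h_0+C\sigma|s|G_2\big)\quad\text{on }S'.$$

Together with (6) and Lemma 2, this gives

$$W_{S'}(h_s)\le\lambda_n\exp\big(-|s|^2/2+C\sigma|s|+C\sigma^2\big),$$

where $C$ depends only on $S$. Hence there is $M_1=M_1(S)$ such that $\Lambda_\sigma(S,x)\le\lambda_n$ whenever $|s|\ge M_1\sigma$. We may take $M_1\ge\frac13\max_p|\operatorname{tr}A_p|$.

All remaining points have the form $x=p+\sigma^2t$ with $|t|\le M_1$. Maximizing (5) over these $p$ and $t$ gives (7). ∎
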